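# Sharp Pixelwise Convergence Rates for Plug-and-Play with Convolutional Proximal Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play (PnP) algorithms with a proximal denoiser converge without a nonexpansiveness assumption, with best squared residual $O(1/K)$ after $K$ iterations. The constant is typically proportional to the number $n$ of pixels. We determine how much of this guarantee survives at a single pixel.

We assume a finite receptive field, a local smooth convex data term, pixelwise bounded iterates and the usual parameter conditions. For PnP proximal gradient descent and Douglas–Rachford splitting, the squared residuals summed over $K$ iterations and over a set $S$ of pixels are then at most a constant times a random-walk capacity of $S$. Our main result is that, in each dimension, one fixed semi-algebraic convolutional denoiser attains this bound up to a constant on inpainting problems, for all $S$, $K$ and $n$.

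The optimal size-independent rate at a pixel is therefore $K^{-1/2}$ for signals and $1/\log K$ for images. For volumes there is no decay at all. This holds even when the Lipschitz constant of the denoiser is arbitrarily close to $1$. If the proximal denoiser is nonexpansive, proximal gradient descent instead has pixelwise rate $O(K^{d/2-2})$ in dimension $d$, up to logarithms.

## 1. Introduction

Variational image restoration estimates an image by solving
$$\min_x\ \lambda f(x)+\phi(x),$$
where $f$ measures agreement with an observation, $\phi$ is a regularizer and $\lambda>0$. PnP methods (Venkatakrishnan et al., 2013) run a splitting algorithm, such as Proximal Gradient Descent (PGD) or Douglas–Rachford Splitting (DRS), with a denoiser in place of $\operatorname{Prox}_\phi$.

Hurault, Leclaire and Papadakis (2022b) studied the denoiser
$$D=\operatorname{Id}-\nabla g,\qquad g(x)=\tfrac12\|x-N(x)\|^2,\tag{1}$$
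where $N$ is a convolutional network. If $\nabla g$ is $L$-Lipschitz with $L<1$, then $D$ is the proximal operator of a possibly nonconvex function. For three PnP schemes they deduced that $\min_{k\le K}\|x_{k+1}-x_k\|^2=O(1/K)$. This is the rate familiar from averaged operators, so giving up nonexpansiveness appears to cost nothing in speed.

A convolutional denoiser, however, acts on images of every size. The objective is a sum over pixels, so the bound really reads $O(n/K)$. It controls the average pixel, and says nothing about a given pixel until $K$ is of order $n$. Yet $K\ll n$ in practice: their experiments stop after at most $1000$ iterations. Since the denoiser only couples nearby pixels, one may hope to remove the factor $n$ when looking at a fixed region. We determine exactly how far this is possible.

**Contributions.** We work on a $d$-dimensional grid, with a local denoiser, a local smooth convex data term and pixelwise bounded iterates.

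- On a set $S$ of pixels, the factor $n$ can be replaced by a capacity $\operatorname{Cap}_K(S)$ (Theorem 4.1).
- This is optimal for every $S$, $K$ and $n$, as shown by one explicit denoiser with arbitrarily small $L$ (Theorem 4.2, our main result). For $d\ge3$, this denoiser keeps a voxel moving at constant speed for $n$ consecutive iterations.
- The lower bound is a cost of nonconvexity: PnP-PGD beats it with any nonexpansive proximal denoiser when $d\le3$ (Theorem 4.4). For quadratic data terms, discarding small updates also beats it (Proposition 4.5).

The table gives the resulting size-independent bounds on the best squared residual of one pixel during $K$ iterations.

| | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Proximal denoiser (**sharp**) | $K^{-1/2}$ | $1/\log K$ | $1$ |
| Nonexpansive proximal denoiser, PGD (upper bound, up to logarithms) | $K^{-3/2}$ | $K^{-1}$ | $K^{-1/2}$ |
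| Thresholded scheme (upper bound) | $K^{-2/3}$ | $K^{-1/2}$ | $K^{-2/5}$ |

## 2. Related works

**Convergent PnP methods.** Fixed-point analyses require an averaged denoiser (Sun et al., 2019) or a strongly convex data term (Ryu et al., 2019). Gradient step denoisers (Cohen et al., 2021; Hurault et al., 2022a) and their proximal version (Hurault et al., 2022b) avoid both requirements. For DRS, the latter work relies on Themelis and Patrinos (2020). Later papers enlarge the parameter ranges (Hurault et al., 2024), treat MMSE denoisers (Pritchard and Parhi, 2025) and anneal the noise level (Hurault, 2026). To our knowledge, the rates in this literature all concern norms of the whole image.

**Lower bounds.** The global rate $1/K$ is optimal for general smooth nonconvex functions (Carmon et al., 2020). The hard function there depends on $K$, and the question of where the residual sits on a grid does not arise. Our denoiser is fixed, local and shift-equivariant.

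**Extended dissipative systems.** The closest work concerns gradient-like equations on unbounded domains. Gallay and Slijepčević (2001, 2015) bound the energy entering a ball up to time $T$ by $O(\sqrt T)$, $O(T/\log T)$ and $O(T)$ in dimensions $1$, $2$ and at least $3$. In dimension at least $3$ they also give periodic solutions of a reaction–diffusion equation with a space-dependent nonlinearity. Slijepčević (2013) develops the theory for lattices in continuous time.

The dependence on dimension in our upper bound is due to these authors, and Theorem 4.1 adapts their principle to splitting algorithms. We know of no earlier matching lower bound for gradient systems in dimension two, or for general sets.

**Borrowed tools.** For $d=2$, the bulk energy of our example is the $U(1)$ lattice action of Wilson (1974), written on the dual lattice with a background field. Angle doubling along a chain is the mechanism behind Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013). Theorem 4.4 uses exponential weights in the manner of Davies (1987). Proposition 4.5 uses the weighted energy argument of majority dynamics, which goes back to Moran and to Ginosar and Holzman (see Tamuz and Tessler, 2015).

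## 3. Local proximal denoisers

Let $\Omega=(\mathbb Z/\ell\mathbb Z)^d$ with $\ell\ge3$ and $n=\ell^d$. We write $|i-j|$ for the graph distance and $e_1,\dots,e_d$ for the coordinate vectors. An image with $b$ channels is a map $x:\Omega\to\mathbb R^b$. Fix $B>0$ and set
$$\mathcal B=\{x:\ |x(i)|\le B\text{ for all }i\}.$$

Fix also $r\ge1$ and $M>0$. A function $h$ is *local* if $h=\sum_{i\in\Omega}h_i$, where each $h_i$ is $C^2$, depends only on the pixels within distance $r$ of $i$, and has value, gradient and Hessian bounded by $M$ on $\mathcal B$.

**Assumption 3.1.** The functions $f$ and $g$ are local. The gradient $\nabla g$ is $L$-Lipschitz with $L<1$. The function $f$ is convex with $L_f$-Lipschitz gradient.

The potential (1) is local when $N$ is a $C^2$ convolutional network with finite receptive field: take $g_i(x)=\frac12|x(i)-N(x)(i)|^2$. Least-squares terms for deblurring, super-resolution and inpainting are local when the kernel has finite support and the observation is bounded.

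By Proposition 3.1 of Hurault et al. (2022b), $D$ is injective and $D=\operatorname{Prox}_\phi$, where $\phi$ is $C^1$ on the image of $D$ with $\nabla\phi=D^{-1}-\operatorname{Id}$. That image is the whole space, since $z\mapsto x+\nabla g(z)$ is a contraction for every $x$.

For $\chi:\Omega\to\mathbb R$, let $\mathcal E(\chi)$ be the sum of $(\chi(i)-\chi(j))^2$ over the edges of $\Omega$. Define
$$\operatorname{Cap}_K(S)=\min\big\{\|\chi\|^2+K\,\mathcal E(\chi)\ :\ \chi\ge1\text{ on }S\big\}.\tag{2}$$
In particular $\operatorname{Cap}_K(\Omega)=n$. Probabilistically, (2) is the expected number of pixels swept by $S$ when it is translated along a random walk for an exponential time of mean $K$. The proofs use only the definition.

**Proposition 3.2** (standard, proof in Appendix A). *For $K\ge2$, with constants depending only on $d$,*
$$\operatorname{Cap}_K(\{0\})\asymp\min\{n,\kappa_d(K)\},\qquad \kappa_d(K)=\begin{cases}\sqrt K&d=1,\\ K/\log K&d=2,\\ K&d\ge3.\end{cases}$$

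## 4. Pixelwise convergence analysis of PnP methods

We study the three schemes of Hurault et al. (2022b), under the parameter conditions of their Theorems 4.1, 4.3 and 4.4.

- **PnP-PGD**, for $\lambda L_f<1$:
$$z_{k+1}=x_k-\lambda\nabla f(x_k),\qquad x_{k+1}=D(z_{k+1}).$$
- **PnP-DRSdiff**, for $\lambda L_f<1$:
$$y_{k+1}=\operatorname{Prox}_{\lambda f}(x_k),\quad z_{k+1}=D(2y_{k+1}-x_k),\quad x_{k+1}=x_k+z_{k+1}-y_{k+1}.$$
- **PnP-DRS**, for $L<1/2$: the same as PnP-DRSdiff, with $D$ and $\operatorname{Prox}_{\lambda f}$ exchanged.

The residual is $v_k=x_{k+1}-x_k$. An orbit is *pixelwise bounded* if all its iterates, and all arguments passed to $D$ and $\operatorname{Prox}_{\lambda f}$, lie in $\mathcal B$. The letters $c$ and $C$ denote positive constants depending only on $d,b,r,B,M,L,L_f,\lambda$. They never depend on $n$, $K$ or $S$.

### 4.1. Upper bound

**Theorem 4.1** (proof in Appendix B). *Under Assumption 3.1, every pixelwise bounded orbit of any of the three schemes satisfies, for all $S\subseteq\Omega$ and $K\ge1$,*
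$$\sum_{k<K}\sum_{i\in S}|v_k(i)|^2\le C\operatorname{Cap}_K(S).$$

Taking $S=\Omega$ recovers the global bound $O(n/K)$.

### 4.2. Matching lower bound

We consider inpainting problems in which only the first channel $t$ of the image is observed. For an observation $t^\circ$, the data term is
$$f(x)=\tfrac12\sum_i\big(t(i)-t^\circ(i)\big)^2.\tag{3}$$

**Theorem 4.2** (proof in Appendix C). *Let $d\ge1$ and $0<L<1$. There is a $C^2$ semi-algebraic function $V$ of a patch of radius $2$ with $2d+5$ channels that has the following properties on every grid. The sum $g$ of $V$ over all patches is local, has $L$-Lipschitz gradient, and has the form (1) with $N$ shift-equivariant and of finite receptive field. With the data term (3), each of the three schemes satisfies the following for every $\lambda>0$.*

*(i) Let $S\subseteq\Omega$, $t^\circ=2+\mathbf 1_S$ and $x_0=(t^\circ,0)$. Then, for all $K\ge1$,*
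$$\sum_{k<K}\sum_{i\in S}|v_k(i)|^2\ge c\operatorname{Cap}_K(S).$$

*(ii) For every $K$ with $2\le K\le4^{\ell-5}$, there are $t^\circ$, $x_0$ and a pixel $i$ such that*
$$\min_{k\le K}|v_k(i)|^2\ge c\,\frac{\min\{n,\kappa_d(K)\}}{K}.$$

*All these orbits are pixelwise bounded. The constants $B$, $M$ and $c$ depend only on $d$ and $L$.*

Part (i) starts from the zero-filled observation, and a single orbit matches Theorem 4.1 for all $K$ at once. Part (ii) shows that selecting the best iterate does not help.

**Remark 4.3.** For $L<1/2$ and $\lambda<1$, these examples satisfy all the hypotheses of the three convergence theorems of Hurault et al. (2022b), including semi-algebraicity. Each orbit therefore converges. Nevertheless, for $d=2$ the rate $1/\log K$ persists until $K$ is of order $n\log n$. Beyond that point, and up to $K=4^{\ell-5}$, a single pixel attains the global bound $n/K$.

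### 4.3. Nonexpansive denoisers

The denoiser of Theorem 4.2 is $(1+L)$-Lipschitz, with $L$ as small as we like. At Lipschitz constant $1$ the answer changes.

**Theorem 4.4** (proof in Appendix D). *Suppose that Assumption 3.1 holds and that $D$ is nonexpansive. Every pixelwise bounded orbit of PnP-PGD satisfies, for $K\ge2$,*
$$\max_{i\in\Omega}|v_K(i)|^2\le C\,\frac{(K\log K)^{d/2}}{K^2}.$$

For images, $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations thus bring the squared residual below $\epsilon$ at all pixels simultaneously. Without nonexpansiveness, doing so once at one prescribed pixel takes $\exp(\Theta(1/\epsilon))$ iterations in the worst case over image sizes.

### 4.4. Thresholding small updates

The lower bound relies on very slow motion far from the active pixel, which suggests suppressing such motion. For $f(x)=\frac12\|Ax-y\|^2$ and $0<\varepsilon\le1$, set
$$\varrho_k=x_k-D(x_k-\lambda\nabla f(x_k)),\qquad w_k=(\operatorname{Id}-\lambda A^\top A)\varrho_k,$$
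$$x_{k+1}(i)=x_k(i)-w_k(i)\,\mathbf 1_{|w_k(i)|>\varepsilon}.\tag{4}$$
This scheme calls the denoiser once per iteration, and $\varrho_k$ is the fixed-point residual of PnP-PGD.

**Proposition 4.5** (proof in Appendix E). *Under Assumption 3.1 with $\lambda L_f<1$, a pixelwise bounded orbit of (4) modifies each pixel at most $C\varepsilon^{-d-2}$ times. Moreover, for every $i$ and $K\ge1$,*
$$\frac1K\sum_{k<K}|\varrho_k(i)|^2\le C\Big(\varepsilon^2+\frac{\varepsilon^{-d}}K\Big).$$

The choice $\varepsilon=K^{-1/(d+2)}$ gives the rate $K^{-2/(d+2)}$.

## 5. A worst-case proximal denoiser

The unobserved channels store angles, which we think of as wheels. Every pixel starts with one unit of stress. Wheels on the edges move this stress by a nonlinear heat equation, and wheels at marked pixels drain it. The amount drained is governed by the capacity. Since wheels turn on circles, they can transport any amount of stress while pixel values stay bounded.

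A slowly turning drain has a small squared residual, so drainage alone would not match Theorem 4.1. We add two devices. The first forces a step of constant size at every turn of a drain. The second is a gear train that converts slow rotation into faster steady rotation.

### 5.1. The potential

Write a pixel as
$$x(i)=\big(t(i),\ \omega_1(i)-1,\ \dots,\ \omega_{d+2}(i)-1\big)\in\mathbb R\times\mathbb C^{d+2}.$$
Let $\mathcal T$ be the set of images with all $t(i)\in\{2,3,4\}$ and all $|\omega_l(i)|=1$. On $\mathcal T$, denote the arguments of $\omega_1,\dots,\omega_{d+2}$ by $\theta_1,\dots,\theta_d,\vartheta,\psi$. Let $I_3(i)$ and $I_4(i)$ be the indicators of $t(i)=3$ and $t(i)=4$. Define
$$s(i)=1-\sum_{l=1}^d\big(\theta_l(i)-\theta_l(i-e_l)\big)-\Big[I_3(i)+I_4(i)\big(1-I_4(i-e_1)\big)\Big]\vartheta(i),\tag{5}$$
$$a(i)=2\vartheta(i-e_1)-\vartheta(i),\qquad U(\vartheta,\psi)=2\sin\vartheta\sin\psi-\tfrac12\sin2\psi,$$
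$$W_i=-\cos s(i)-I_4(i)I_4(i-e_1)\cos a(i)+\tfrac1{16}I_3(i)\,U(\vartheta(i),\psi(i)).$$

Let $W=\sum_iW_i$, and let $\tau_l(i)=-\partial W/\partial(\arg\omega_l(i))$ be the torque on a wheel. For fixed markers $t$, both $W_i$ and $\tau_l(i)$ are trigonometric polynomials in the angles. They involve only pixels within distance $2$ of $i$, and $|\tau_l(i)|\le3$.

Extend these functions to the open set of patches in which every $t$ is within $1/3$ of $\{2,3,4\}$ and every $|\omega_l|$ is within $1/3$ of $1$. To do so, round $t$ and replace $\omega_l$ by $\omega_l/|\omega_l|$. Let $\zeta$ be a $C^2$ semi-algebraic cutoff with compact support in this set, equal to $1$ near the patches of $\mathcal T$. A product of piecewise polynomial cutoffs in the variables $t$ and $|\omega_l|^2$ will do.

With $\zeta_i$ the value of $\zeta$ on the patch centered at $i$, set
$$V_i=1+\zeta_i\Big[\eta W_i+\sum_{l=1}^{d+2}\big(|\omega_l(i)|-1\big)\Big(1-\sqrt{1-\eta^2\tau_l(i)^2}\Big)\Big],\qquad g=\sum_iV_i.\tag{6}$$

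This defines one $C^2$ semi-algebraic function $V$ of a patch, with $\|V-1\|_{C^2}=O(\eta)$. Each pixel belongs to boundedly many patches, so $\|\nabla^2g\|=O(\eta)$ uniformly in $\ell$. Fix $0<\eta\le1/(48d)$ so small that $\|\nabla^2g\|\le L$ and $V\ge1/2$. Then (1) holds with
$$N(x)(i)=x(i)-\sqrt{2V_i(x)}\,(1,0,\dots,0).$$

### 5.2. PnP restoration

Let $\rho(u)=\arcsin(\eta u)$. This function is odd, and $\eta\le\rho'\le2\eta$ on $[-3,3]$.

**Lemma 5.1** (proof in Appendix C). *Let $x_0\in\mathcal T$ have first channel $t^\circ$. Then all three schemes reduce to $x_{k+1}=D(x_k)$, and $x_k\in\mathcal T$ for all $k$. One step leaves $t$ unchanged and adds $\rho(\tau_l(i))$ to the argument of $\omega_l(i)$. This moves $\omega_l(i)$ by at least $\eta|\tau_l(i)|$.*

**Remark 5.2** (grayscale images). The extra channels are only a convenience. Choose $q$ with $q^d\ge2d+5$. Write each pixel into a block of side $q$, with $t$ at the corner and zeros in unused positions. Now sum $V$ over *all* translations of the fine grid, decreasing $\eta$ to preserve $L$.

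A translation that is not aligned with the blocks reads a central marker in $[-2,1]$, where $\zeta$ vanishes identically. The dynamics is therefore unchanged. The same lower bounds then hold, with pixels replaced by blocks, for a shift-equivariant grayscale denoiser and a regular subsampling mask.

## 6. Conclusion

For local problems with pixelwise bounded iterates, the worst-case local convergence of PnP with a proximal denoiser is governed by random-walk capacity. A size-independent rate exists exactly in the recurrent dimensions $d\le2$, and for images it is only logarithmic. Giving up nonexpansiveness thus has a cost that the global $O(1/K)$ bound hides.

Our denoiser is constructed and uses exact rotational symmetries. We ran no experiments and make no claim that trained networks approach this worst case. We also do not know whether the exponents in Theorem 4.4 and Proposition 4.5 are optimal.

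## References

- Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cohen, R., Blau, Y., Freedman, D., Rivlin, E. (2021). It has potential: gradient-driven denoisers for convergent solutions to inverse problems. *NeurIPS*.
- Davies, E. B. (1987). Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*
- Gallay, T., Slijepčević, S. (2001). Energy flow in formally gradient partial differential equations on unbounded domains. *J. Dynam. Differential Equations*.
- Gallay, T., Slijepčević, S. (2015). Distribution of energy and convergence to equilibria in extended dissipative systems. *J. Dynam. Differential Equations*. arXiv:1212.1573.
- Hurault, S. (2026). Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393.
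- Hurault, S., Chambolle, A., Leclaire, A., Papadakis, N. (2024). Convergent plug-and-play with proximal denoiser and unconstrained regularization parameter. *J. Math. Imaging Vis.* arXiv:2311.01216.
- Hurault, S., Leclaire, A., Papadakis, N. (2022a). Gradient step denoiser for convergent plug-and-play. *ICLR*.
- Hurault, S., Leclaire, A., Papadakis, N. (2022b). Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*. arXiv:2201.13256.
- Jarre, F. (2013). On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*
- Pritchard, H., Parhi, R. (2025). Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers. arXiv:2510.27211.
- Ryu, E., Liu, J., Wang, S., Chen, X., Wang, Z., Yin, W. (2019). Plug-and-play methods provably converge with properly trained denoisers. *ICML*.
- Slijepčević, S. (2013). The energy flow of dissipative systems on infinite lattices. arXiv:1301.3304.
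- Sun, Y., Wohlberg, B., Kamilov, U. (2019). An online plug-and-play algorithm for regularized image reconstruction. *IEEE Trans. Comput. Imaging*.
- Tamuz, O., Tessler, R. (2015). Majority dynamics and the retention of information. *Israel J. Math.* arXiv:1307.4035.
- Themelis, A., Patrinos, P. (2020). Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*
- Venkatakrishnan, S., Bouman, C., Wohlberg, B. (2013). Plug-and-play priors for model based reconstruction. *GlobalSIP*.

## A. Proof of Proposition 3.2

Let $\Lambda$ be the graph Laplacian, so that $\mathcal E(\chi)=\langle\chi,\Lambda\chi\rangle$. Minimizing the quadratic form in (2) and using the Fourier basis gives
$$\frac1{\operatorname{Cap}_K(\{0\})}=(I+K\Lambda)^{-1}_{00}=\int_0^\infty e^{-t}p(Kt)^d\,dt,\qquad p(s)=\frac1\ell\sum_{j\in\mathbb Z/\ell\mathbb Z}e^{-4s\sin^2(\pi j/\ell)}.$$
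For $|j|\le\ell/2$ we have $|\sin(\pi j/\ell)|\asymp|j|/\ell$. Comparison with a Gaussian integral gives $p(s)\asymp\ell^{-1}+(1+s)^{-1/2}$. Hence
$$\frac1{\operatorname{Cap}_K(\{0\})}\asymp\frac1n+\int_0^\infty\frac{e^{-t}\,dt}{(1+Kt)^{d/2}}\asymp\frac1n+\frac1{\kappa_d(K)}.\qquad\blacksquare$$

## B. Proof of Theorem 4.1

For $\chi:\Omega\to\mathbb R$, write $\langle u,w\rangle_\chi=\langle\chi u,\chi w\rangle$ and $\|w\|_\chi=\|\chi w\|$. For local $h$, let $h^\chi=\sum_i\chi(i)^2h_i$. Set
$$\gamma(j)=\max_{|i-j|\le2r}|\chi(i)-\chi(j)|.$$
Cauchy–Schwarz along paths of length at most $2r$ gives $\|\gamma\|^2\le C\mathcal E(\chi)$.

**Lemma B.1.** *Let $h$ be local with $\alpha I\preceq\nabla^2h\preceq\beta I$. Let $x,x+w\in\mathcal B$, and put $\mathrm{Err}=\sum_j\gamma(j)\big(|\chi(j)|+\gamma(j)\big)|w(j)|$. Then*
$$\tfrac\alpha2\|w\|_\chi^2-C\,\mathrm{Err}\le h^\chi(x+w)-h^\chi(x)-\langle\nabla h(x),w\rangle_\chi\le\tfrac\beta2\|w\|_\chi^2+C\,\mathrm{Err}.\tag{7}$$
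*Moreover $\nabla h(x+w)-\nabla h(x)=Hw$, where $\alpha I\preceq H\preceq\beta I$ and*
$$\|\chi Hw-H\chi w\|\le C\|\gamma w\|.\tag{8}$$

*Proof.* For $t\in[0,1]$,
$$\frac d{dt}h^\chi(x+tw)-\langle\nabla h(x+tw),w\rangle_\chi=\sum_{|i-j|\le r}\big(\chi(i)^2-\chi(j)^2\big)\big\langle\partial_jh_i(x+tw),w(j)\big\rangle,$$
which is at most $C\,\mathrm{Err}$ in absolute value.

The Hessian $H_t=\nabla^2h(x+tw)$ has bounded blocks, which vanish for $|i-j|>2r$. Since $|w(i)|\le2B$, the difference
$$\langle H_tw,w\rangle_\chi-\langle H_t\chi w,\chi w\rangle=\sum_{i,j}\chi(j)\big(\chi(j)-\chi(i)\big)\big\langle (H_t)_{ji}w(i),w(j)\big\rangle$$
is also at most $C\,\mathrm{Err}$ in absolute value. Integration gives (7).

For (8), take $H=\int_0^1H_t\,dt$ and use
$$(\chi Hw-H\chi w)(i)=\sum_j\big(\chi(i)-\chi(j)\big)H_{ij}w(j).\qquad\square$$

We have $\mathrm{Err}\le C\big(\mathcal E(\chi)+\sqrt{\mathcal E(\chi)}\,\|w\|_\chi\big)$, and the right side of (8) is at most $C\sqrt{\mathcal E(\chi)}$.

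In the next three paragraphs, all norms and inner products carry the weight $\chi$, and $\Delta$ denotes the increment from $k$ to $k+1$. For each scheme we name two increments $X$ and $Y$. The symbol $\mathcal R$ stands for any term bounded by
$$C\Big(\mathcal E(\chi)+\sqrt{\mathcal E(\chi)}\,(\|X\|+\|Y\|)\Big).$$
The energies $E$ below are weighted versions of the objective and of the Douglas–Rachford envelopes.

**PnP-PGD** ($X=\Delta x$, $Y=\Delta z$). For $k\ge1$, let $p=\nabla g(z_k)=z_k-x_k$ and
$$E=\lambda f^\chi(x_k)+g^\chi(z_k)-\tfrac12\|p\|^2.$$
We have $\lambda\nabla f(x_k)=-p-\Delta z$ and $\Delta p=\Delta z-\Delta x$. Apply (7) to $f$ and $g$. The terms linear in $p$ cancel, leaving
$$\begin{aligned}\Delta E&\le-\langle\Delta z,\Delta x\rangle-\tfrac12\|\Delta z-\Delta x\|^2+\tfrac{\lambda L_f}2\|\Delta x\|^2+\tfrac L2\|\Delta z\|^2+\mathcal R\\&=-\tfrac{1-\lambda L_f}2\|\Delta x\|^2-\tfrac{1-L}2\|\Delta z\|^2+\mathcal R.\end{aligned}$$

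**PnP-DRSdiff** ($X=\Delta y$, $Y=\Delta u$). Let $y=y_{k+1}$, $q=\lambda\nabla f(y)$, $u=y-q$ and $p=\nabla g(u)$. Then $x_k=y+q$ and $\Delta x=-(p+q)$. Set
$$E=\lambda f^\chi(y)-\tfrac12\|q\|^2+g^\chi(u).$$
By (7),
$$\Delta E\le\langle p+q,\Delta u\rangle-\tfrac12\|\Delta q\|^2+\tfrac{\lambda L_f}2\|\Delta y\|^2+\tfrac L2\|\Delta u\|^2+\mathcal R.$$
The first term equals $\|\Delta q\|^2-\|\Delta y\|^2$. For $0\preceq H\preceq I$ we have $H^2+(I-H)^2\preceq I$, so (8) gives $\|\Delta q\|^2+\|\Delta u\|^2\le\|\Delta y\|^2+\mathcal R$. Therefore
$$\Delta E\le-\tfrac{1-\lambda L_f}2\|\Delta y\|^2-\tfrac{1-L}2\|\Delta u\|^2+\mathcal R.$$
Note also that $\Delta x=2\Delta y-\Delta u$.

**PnP-DRS** ($X=\Delta x$, $Y=\Delta z$). Let $p=\nabla g(x_k)$, $u=x_k-2p$, $z=z_{k+1}$ and $q=\lambda\nabla f(z)=u-z$. Again $\Delta x=-(p+q)$. Set
$$E=\big[g^\chi(x_k)-\|p\|^2\big]+\big[\lambda f^\chi(z)+\tfrac12\|q\|^2\big].$$
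By (7), the first bracket increases by at most $\langle p,\Delta u\rangle+\frac L2\|\Delta x\|^2-\|\Delta p\|^2+\mathcal R$.

The lower bound in (7), based at $z+\Delta z$, gives $\lambda\Delta f^\chi\le\langle q+\Delta q,\Delta z\rangle+\mathcal R$. So the second bracket increases by at most $\langle q,\Delta u\rangle+\frac12\|\Delta u\|^2-\frac12\|\Delta z\|^2+\mathcal R$.

Now $\langle p+q,\Delta u\rangle+\frac12\|\Delta u\|^2=2\|\Delta p\|^2-\frac12\|\Delta x\|^2$, and (8) gives $\|\Delta p\|^2\le L^2\|\Delta x\|^2+\mathcal R$. Therefore
$$\Delta E\le-\tfrac{(1-2L)(1+L)}2\|\Delta x\|^2-\tfrac12\|\Delta z\|^2+\mathcal R.$$

**Summation.** In each case, Young's inequality yields
$$\Delta E\le-c\|v_k\|_\chi^2+C\mathcal E(\chi).$$
Pixelwise boundedness gives $|E|\le C\sum_i\chi(i)^2$, and the same bound holds for $\|v_0\|_\chi^2$. Summing over $k$,
$$\sum_{k<K}\|v_k\|_\chi^2\le C\Big(\sum_i\chi(i)^2+K\mathcal E(\chi)\Big).$$
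It remains to take for $\chi$ the minimizer in (2). $\blacksquare$

## C. Proof of Theorem 4.2

The structural properties of $g$ were checked in Section 5.1.

### C.1. Proof of Lemma 5.1

Consider a point of $\mathcal T$ and one wheel $\omega$, with torque $\tau$. By (6), the derivative of $g$ with respect to each marker is zero. Its angular derivative in $\omega$ is $-\eta\tau$, because all factors $|\omega_l(i)|-1$ vanish. Its radial derivative is $1-\sqrt{1-\eta^2\tau^2}$. Thus $D$ maps $\omega$ to
$$\omega\big(\sqrt{1-\eta^2\tau^2}+\mathrm i\,\eta\tau\big)=\omega\,e^{\mathrm i\rho(\tau)}.$$
This proves that $\mathcal T$ is invariant and gives the displacement bound.

On the affine space $\{t=t^\circ\}$ we have $\nabla f=0$ and $\operatorname{Prox}_{\lambda f}=\operatorname{Id}$. Substituting this in each scheme gives $x_{k+1}=D(x_k)$. $\square$

Every auxiliary iterate equals $x_k$, $x_{k+1}$ or $2x_{k+1}-x_k$, so the orbits are pixelwise bounded with $B$ depending only on $d$. We lift the angles to $\mathbb R$ using the increments $\rho(\tau)$. These are at most $6\eta\le1/8$ in absolute value. We will also use that $\cos\ge1/2$ on $[-1,1]$.

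### C.2. Proof of (i)

All angles start at $0$, so $s_0\equiv1$. The torque on $\theta_l(i)$ is $\sin s(i)-\sin s(i+e_l)$. For $i\in S$, the torque on $\vartheta(i)$ is $\sin s(i)-\xi(i)$, where $\xi=\frac1{16}\partial_\vartheta U$ satisfies $|\xi|\le1/8$. By (5),
$$s_{k+1}(i)=s_k(i)-\sum_{j\sim i}\rho\big(\sin s_k(i)-\sin s_k(j)\big)-\mathbf 1_S(i)\,\rho\big(\sin s_k(i)-\xi_k(i)\big).\tag{9}$$
Set $\Theta_i=\max_{k\le K}\vartheta_k(i)\ge0$ and $\Theta=\sum_{i\in S}\Theta_i$.

**Step 1: the stress stays in $[-1,1]$.** Freeze $\xi_k$. The right side of (9) is then nondecreasing in every coordinate of $s_k\in[-1,1]^\Omega$. Indeed, its off-diagonal derivatives are nonnegative and its diagonal derivatives are at least $1-2\eta(2d+1)\ge0$. Since $\sin1>1/8$, it is at most $1$ when $s_k\equiv1$ and at least $-1$ when $s_k\equiv-1$.

By induction, $u_k=1-s_k$ takes values in $[0,2]$. Summing (5) over $\Omega$ gives, for $k\le K$,
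$$\sum_iu_k(i)=\sum_{i\in S}\vartheta_k(i)\le\Theta,\qquad\text{hence}\qquad\|u_k\|^2\le2\Theta.\tag{10}$$

**Step 2: the total rotation controls the capacity.** The iteration is gradient descent on $g$ with unit step, and $L<1$. The descent lemma gives
$$\tfrac12\sum_{k<K}\|v_k\|^2\le\eta\big(W(x_0)-W(x_K)\big)\le\eta(\Theta+|S|).\tag{11}$$
The last inequality uses $\cos s_K(i)-\cos1\le u_K(i)$, the bound (10), and $|U|\le5/2$.

Let $S_k=\{i\in S:u_k(i)<1/2\}$. On $S_k$, the torque on $\vartheta$ is at least $\sin\frac12-\frac18\ge\frac18$. The torque on an edge $ij$ is at least $\frac12|u_k(i)-u_k(j)|$ in absolute value. By Lemma 5.1,
$$\|v_k\|^2\ge\eta^2\Big(\tfrac14\mathcal E(u_k)+\tfrac1{64}|S_k|\Big).$$
The function $2u_k+\mathbf 1_{S_k}$ is admissible in (2). Therefore, for each $k<K$,
$$\operatorname{Cap}_K(S)\le8\|u_k\|^2+8K\mathcal E(u_k)+2(1+2dK)|S_k|\le16\,\Theta+CK\|v_k\|^2.$$
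Averaging over $k<K$ and using (11) gives
$$\operatorname{Cap}_K(S)\le C(\Theta+|S|).\tag{12}$$

**Step 3: every turn forces a step of constant size.** Fix $i\in S$ and drop it from the notation for the angles. The key identity is
$$\partial_\psi U=1+2\cos\psi\,(\sin\vartheta-\cos\psi).\tag{13}$$
Interpolate both angles linearly in time. Let $j\ge1$ be an integer with $2\pi j+\pi/2\le\Theta_i$. During $[0,K]$, the angle $\vartheta$ crosses the interval $[2\pi j-\pi/2,\,2\pi j+\pi/2]$. The quantity $\sin\vartheta-\cos\psi$ is nonpositive at the start of the crossing and nonnegative at its end. It therefore vanishes during the crossing, at a time lying in some $[k,k+1]$ with $k<K$.

At that $k$ we have $|\sin\vartheta_k-\cos\psi_k|\le1/4$. By (13), $\partial_\psi U\ge1/2$, and so $|v_k(i)|\ge\eta/32$. Also $|\vartheta_k-2\pi j|<\pi$, so different values of $j$ give different nonzero values of $k$. The step $k=0$ has $|v_0(i)|\ge\eta/32$ as well, since $\partial_\psi U(0,0)=-1$.

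The number of such steps is at least
$$\max\Big\{1,\ \frac{\Theta_i-\pi/2}{2\pi}\Big\}\ge\frac{1+\Theta_i}9.$$
Summing over $S$ gives $\sum_{k<K}\sum_{i\in S}|v_k(i)|^2\ge c(\Theta+|S|)$. Together with (12), this proves (i). $\square$

### C.3. Proof of (ii)

Write $\Gamma=\operatorname{Cap}_K(\{0\})$. By (2), $1\le\Gamma\le1+2dK$. Let $m\ge0$ be the least integer with $4^m\ge20K/\Gamma$. Then $4^m\le CK/\Gamma$, and $K\le4^{\ell-5}$ ensures $m\le\ell-2$.

Set $t^\circ=4$ at the pixels $0,e_1,\dots,me_1$, and $t^\circ=2$ elsewhere. Write
$$a^0=s(0),\qquad a^j=a(je_1)\ \ (1\le j\le m),\qquad a^{m+1}=0.$$
For $0\le j\le m$, one step increases $\vartheta(je_1)$ by
$$\delta^j=\rho\big(\sin a^j-2\sin a^{j+1}\big).$$
The state $(s,a^1,\dots,a^m)$ therefore evolves by the autonomous map $\Psi$ given by
$$\begin{aligned}s(i)&\mapsto s(i)-\sum_{i'\sim i}\rho\big(\sin s(i)-\sin s(i')\big)-\mathbf 1_{i=0}\,\delta^0,\\ a^j&\mapsto a^j+2\delta^{j-1}-\delta^j\qquad(1\le j\le m).\end{aligned}\tag{14}$$

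Initialize all angles at $0$, except $\vartheta(e_1),\dots,\vartheta(me_1)$. Choose these successively so that $a^j=\arcsin(2^{-j}\sin1)$. Initially, then, $s\equiv1$, $\delta^j=0$ for $j<m$, and $\delta^m>0$.

**Step 1: the state decreases in time.** On the cube where all coordinates lie in $[0,1]$, the off-diagonal derivatives of $\Psi$ are nonnegative. Its diagonal derivatives are at least $1-2\eta\max\{2d+1,5\}\ge0$. So $\Psi$ preserves the coordinatewise order on this cube. It fixes $0$, and its first step increases no coordinate. By induction, every coordinate stays in $[0,1]$ and is nonincreasing in $k$.

By (14), this implies $2\delta^{j-1}\le\delta^j$ at every step. Since $a^m$ is nonincreasing, we obtain
$$\delta^j\le2^{j-m}\delta^m,\qquad0\le\delta^m\le2\eta\,2^{-m},\qquad\delta^0\le2\eta\,4^{-m}.\tag{15}$$
Telescoping the identities $\sin\delta^j=\eta(\sin a^j-2\sin a^{j+1})$ and using $\sin\delta^j\le\max\{\delta^j,0\}$ gives
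$$\eta\sin s(0)=\sum_{j=0}^m2^j\sin\delta^j\le\sum_{j=0}^m2^{2j-m}\delta^m\le2^{m+1}\delta^m.\tag{16}$$

**Step 2: the stress at the origin stays at least $1/2$.** The function $u_k=1-s_k$ takes values in $[0,1]$ and is nondecreasing in $k$. Its sum over $\Omega$ increases by $\delta^0$ at each step. For $k\le K$, (15) gives
$$\|u_k\|^2\le\sum_iu_k(i)\le K4^{-m}.$$
Summation by parts in (14) gives
$$0\le\langle u_k,u_{k+1}-u_k\rangle\le-\tfrac\eta2\mathcal E(u_k)+u_k(0)\,\delta^0_k,$$
so $\mathcal E(u_k)\le4\cdot4^{-m}$. By homogeneity in (2),
$$u_k(0)^2\,\Gamma\le\|u_k\|^2+K\mathcal E(u_k)\le5K4^{-m}\le\Gamma/4.$$
Hence $s_k(0)\ge1/2$ for all $k\le K$.

**Step 3: the last wheel keeps turning.** Since $\sin\frac12\ge\frac14$, (16) gives $\delta_k^m\ge\eta2^{-m-3}$. For all $k\le K$,
$$|v_k(me_1)|^2\ge\sin^2\delta_k^m\ge\eta^24^{-m-4}\ge c\,\Gamma/K.$$
Proposition 3.2 completes the proof. $\blacksquare$

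## D. Proof of Theorem 4.4

We may take the pixel to be $0$. We may also assume that $K$ is large, since $|v_K(0)|\le2B$. Nonexpansiveness gives $0\preceq\nabla^2g\preceq LI$. The Jacobian of $\nabla\phi=D^{-1}-\operatorname{Id}$ is then positive semidefinite, so $\phi$ is convex.

**A comparison problem.** For $R\ge1$, let $\mathcal C=\{x\in\mathcal B:\ x(j)=0\text{ for }|j|>R\}$. Obtain $\tilde x_0\in\mathcal C$ from $x_0$ by zeroing the pixels with $|j|>R$, and set
$$\tilde x_{k+1}=\operatorname{Prox}_{\phi+\iota_{\mathcal C}}\big(\tilde x_k-\lambda\nabla f(\tilde x_k)\big).$$
This is PGD with unit step on $F=\lambda f+(\phi+\iota_{\mathcal C})$. Both terms are convex, and $\lambda\nabla f$ is $1$-Lipschitz. For a minimizer $x^*$, the classical estimates (Beck, 2017, Chapter 10) read
$$F(\tilde x_k)-F(x^*)\le\frac{\|\tilde x_0-x^*\|^2}{2k},\qquad F(\tilde x_k)-F(\tilde x_{k+1})\ge\tfrac12\|\tilde x_{k+1}-\tilde x_k\|^2.$$
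The iteration map is nonexpansive, so the step lengths are nonincreasing. Summing over $K/2\le k\le K$ and using $\operatorname{diam}(\mathcal C)^2\le CR^d$ gives
$$\|\tilde x_{K+1}-\tilde x_K\|^2\le CR^d/K^2.\tag{17}$$

**The two orbits stay close at the origin.** Let $w_k=x_k-\tilde x_k$, so that $|w_k(j)|\le2B$. Subtracting the two optimality conditions gives
$$Q_kw_{k+1}=(I-H_k)w_k+\nu_k.\tag{18}$$
Here $H_k$ is an average of $\lambda\nabla^2f$ along a segment, and $Q_k=(I-G_k)^{-1}$ with $G_k$ an average of $\nabla^2g$ along a segment. The vector $\nu_k$ is normal to $\mathcal C$ at $\tilde x_{k+1}$.

We have $0\preceq H_k\preceq I$ and $Q_k\succeq I$. The blocks of $H_k$ and $G_k$ vanish for $|i-j|>2r$, so the Neumann series gives
$$\|(Q_k)_{ij}\|\le\frac{L^{|i-j|/2r}}{1-L}.$$
By (18), $|\nu_k(j)|\le C$ for all $j$. Since $\mathcal C$ is a product of convex sets and $x_{k+1}\in\mathcal B$, we also have $\langle\nu_k(j),w_{k+1}(j)\rangle\le0$ for $|j|\le R$.

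Take $\chi(j)=e^{-\alpha|j|}$ with $\alpha>0$ small, and set $T=\sum_{|j|>R}\chi(j)^2$. Then
$$T\le C\alpha^{-d}e^{-\alpha R},\qquad\|w_0\|_\chi^2\le CT,\qquad\langle\nu_k,w_{k+1}\rangle_\chi\le CT.$$

For any symmetric $J$,
$$\langle Jw,w\rangle_\chi-\langle J\chi w,\chi w\rangle=\tfrac12\sum_{i,j}\big(\chi(i)-\chi(j)\big)^2\langle J_{ij}w(j),w(i)\rangle.$$
Moreover $(\chi(i)-\chi(j))^2\le\alpha^2|i-j|^2e^{\alpha|i-j|}\chi(i)\chi(j)$. For $J=Q_k$ or $J=H_k$ and small $\alpha$, the difference above is therefore at most $C\alpha^2\|w\|_\chi^2$ in absolute value. In particular
$$\langle Q_kw_{k+1},w_{k+1}\rangle_\chi\ge(1-C\alpha^2)\|w_{k+1}\|_\chi^2.$$
Using also (8) with $\gamma\le C\alpha\chi$, and $H_k^2\preceq H_k$, we get
$$\begin{aligned}\|(I-H_k)w_k\|_\chi^2&\le(1+C\alpha^2)\|w_k\|_\chi^2-2\langle H_k\chi w_k,\chi w_k\rangle+2\|H_k\chi w_k\|^2\\&\le(1+C\alpha^2)\|w_k\|_\chi^2.\end{aligned}$$
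Take the weighted inner product of (18) with $w_{k+1}$. Young's inequality yields
$$\|w_{k+1}\|_\chi^2\le(1+C_0\alpha^2)\|w_k\|_\chi^2+CT,$$
with constants independent of $R$ and $\alpha$.

Choose $\alpha=\sqrt{\log K/K}$ and $R=\mu\sqrt{K\log K}$, where $\mu=C_0+d/2+3$. For $k\le K+1$,
$$|w_k(0)|^2\le CKe^{C_0\alpha^2K}T\le CK^{1+C_0+d/2-\mu}=CK^{-2}.$$
Combining this with (17) proves the theorem. $\blacksquare$

## E. Proof of Proposition 4.5

Let $P=I-\lambda A^\top A$, so that $0\prec P\preceq I$. Consider the forward–backward envelope (see Themelis and Patrinos, 2020),
$$E(x)=\lambda f(x)-\tfrac12\|\lambda\nabla f(x)\|^2+g\big(x-\lambda\nabla f(x)\big).$$
Direct differentiation gives $\nabla E(x_k)=w_k$ and $\nabla^2E=P-P^2+P\,\nabla^2g\,P\preceq I$.

The function $E$ is a sum over pixels of terms of range $3r$. These terms and their first two derivatives are bounded on the convex set $\{x\in\mathcal B:\ x-\lambda\nabla f(x)\in\mathcal B\}$, which contains the orbit. The proof of Lemma B.1 uses such bounds only along a segment, so (7) applies to $E$ with $3r$ in place of $r$.

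Fix $i$ and take $\chi(j)=e^{-\alpha|j-i|}$ with $\alpha\le1$, so that $\gamma\le C\alpha\chi$. By (4), $\langle w_k,v_k\rangle_\chi=-\|v_k\|_\chi^2$ and $|v_k(j)|\le|v_k(j)|^2/\varepsilon$. Hence
$$E^\chi(x_{k+1})-E^\chi(x_k)\le-\Big(\frac12-\frac{C\alpha}\varepsilon\Big)\|v_k\|_\chi^2.$$
Take $\alpha=c\varepsilon$ with $c$ small. Since $|E^\chi|\le C\alpha^{-d}$ along the orbit,
$$\sum_{k\ge0}|v_k(i)|^2\le C\varepsilon^{-d}.$$
Each update of pixel $i$ contributes more than $\varepsilon^2$ to this sum, which bounds the number of updates.

Finally, $|w_k(j)|^2\le\varepsilon^2+|v_k(j)|^2$, so the claimed average bound holds for $w_k$ at every pixel. The Neumann series shows that the blocks of $P^{-1}$ decay exponentially with distance, so their row sums are bounded. Applying Cauchy–Schwarz to $\varrho_k=P^{-1}w_k$ transfers the bound to $\varrho_k(i)$. $\blacksquare$
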